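\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\jac}{\operatorname{Jac}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremMP}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Countable smoothness and the Sard property\\ of definable ODE flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
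Marx and Pauwels proved that the sensitivity inclusion of an ordinary differential equation (ODE) with a Lipschitz, path differentiable vector field gives a conservative Jacobian of the flow. This is a first order property, valid almost everywhere along curves. We strengthen it to all orders and all points when the data are locally definable in an arbitrary o-minimal structure. For every $k$, the flow agrees at each point with one of countably many $C^k$ maps defined on submanifolds, and every solution of the sensitivity inclusion returns the differential of that map. Moreover, the flow is $C^k$ on an open set of full measure. No transversality is assumed. The result fails without definability, even for piecewise $C^\infty$ fields. It implies that the critical values of integral costs under ODE constraints form a set of Hausdorff dimension zero. Hence, along bounded runs of the small step adjoint method, the cost converges and every accumulation point is critical.
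\end{abstract}

\section{Introduction}

\subsection{General context}
Let $F\colon\RR^p\to\RR^p$ be Lipschitz, and let $\phi(x,t)$ be the value at time $t$ of the solution of
\begin{equation}\label{eq:ode}
\dot X(t)=F(X(t)),\qquad X(0)=x.
\end{equation}
Given a generalized Jacobian $J_F$ of $F$, for instance that of Clarke, the variational equation of \eqref{eq:ode} becomes the sensitivity inclusion
\begin{equation}\label{eq:sens}
\dot V(t)\in J_F(\phi(x,t))V(t)\quad\text{for almost all }t,\qquad V(0)=I.
\end{equation}
We write $U(x,T)$ for the set of values $V(T)$ of its absolutely continuous solutions. This set may be strictly larger than the Clarke Jacobian of the flow \cite[Example 3.8]{BKSW}. The main theorem of Marx and Pauwels \cite{MP} nevertheless gives it a meaning: if $J_F$ is conservative for $F$ and $\gamma$ is an absolutely continuous curve, then for almost all $r$
\begin{equation}\label{eq:chain}
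\frac{d}{dr}\phi(\gamma(r),T)=V\dot\gamma(r)\qquad\forall V\in U(\gamma(r),T).
\end{equation}

\subsection{Countable smoothness of the flow}
The examples which motivate \cite{MP} are semialgebraic or, more generally, definable in an o-minimal structure. Such maps satisfy much more than a chain rule. They are $C^k$ on each of finitely many manifolds covering the space, and their definable conservative Jacobians reduce to true differentials along these manifolds \cite{BDLS,BP}. Unfortunately, the flow usually leaves the structure in which $F$ is definable. For $F(x)=(0,1,\sqrt{x_1^2+x_2^2})$, its restriction to the $x_1$ axis involves $x_1^2\log|x_1|$ and is not even subanalytic. This leads to the following question.
\begin{center}
How much of the smooth structure of a definable field passes to its flow?
\end{center}
Theorem \ref{th:main} shows that this structure survives in a countable form. For every $k$, there are countably many $C^k$ manifolds $N_j\subset\RR^p$ and $C^k$ maps $g_j\colon N_j\to\RR^p$ such that \emph{every} $x\in\RR^p$ lies in some $N_j$ with
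\[
\phi(x,T)=g_j(x),\qquad Vv=dg_j(x)v\quad\forall V\in U(x,T),\ \forall v\in T_xN_j.
\]
We call this property countable smoothness. In addition, outside a closed set covered by countably many manifolds of positive codimension, $\phi(\cdot,T)$ is $C^k$ and $U(\cdot,T)$ is its classical Jacobian. A first consequence is that \eqref{eq:chain} holds at all but \emph{countably many} differentiability points of any curve (Corollary \ref{cor:chain}).

Trajectories may cross the singular set of $F$, touch it or travel inside it, and the second derivatives of $F$ may be unbounded near this set. Local definability is the only hypothesis added to those of \cite{MP}. Section \ref{sec:failure} shows that it cannot be removed.

\subsection{Optimizing integral costs under ODE constraints}
Training a neural ODE amounts to minimizing a loss of the form
\begin{equation}\label{eq:loss}
L(\theta)=\int_0^T\ell(Z_\theta(t))\,dt+\ell_T(Z_\theta(T)),\qquad \dot Z_\theta=H(Z_\theta,\theta),\quad Z_\theta(0)=\bar z.
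\end{equation}
The adjoint method of \cite{MP} computes elements of a conservative gradient $D_L$ of $L$. For the associated small step method, \cite[Corollary 7]{MP} proves criticality of the \emph{essential} accumulation points, those near which the iterates spend a nonnegligible fraction of time. Its authors point out that stronger statements call for a Sard type condition on $L$, and leave this for future research.
\begin{center}
Does the Sard condition hold for $L$ whenever the data are definable?
\end{center}
The answer is positive (Theorem \ref{th:loss}). It follows that the loss converges along bounded runs and that all accumulation points are critical (Corollary \ref{cor:conv}). For generic step sizes and initialization, they are critical in the sense of Clarke (Corollary \ref{cor:clarke}).

\subsection{Related work}
The inclusion \eqref{eq:sens} goes back to Clarke \cite[Section 7.4]{Clarke}. Semismoothness and lexicographic derivatives of flows were studied in \cite{PS,KB}. Like \cite{MP}, which is the closest work and on which we rely, these results do not provide higher order smoothness.

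Deriving Sard theorems from a projection formula along manifolds is an idea of Bolte, Daniilidis, Lewis and Shiota \cite{BDLS}, extended to conservative fields in \cite{BP}. It applies to limits of definable families \cite{Sch}, and to parametric integrals of globally subanalytic functions \cite{BLP}, because these objects are themselves definable, in a larger structure for the integrals. Definability is also known for certain piecewise linear semiflows \cite{Pan}. Our argument needs no definability of the flow. Definition \ref{def:cs} is a countable variant of the variational stratifications of \cite{BP}. It is also related to the countable analytic partitions of \cite{LYRY} and to the piecewise smooth setting of \cite{Tra}.

Finiteness of the number of switchings was studied for piecewise analytic fields by Sussmann \cite{Sus}. Non-oscillation of single solutions of definable equations is treated in \cite{LMS} for certain systems of two equations, and in \cite{NonOsc} for gradient systems. Such finiteness is a by-product of our proof and we claim no priority for it. The difficulty here is to control \emph{families} of solutions, together with their derivatives with respect to the initial condition. For this we use a version with parameters of the classical extension method for Hardy fields \cite{Ros}. To our knowledge, Theorems \ref{th:main} and \ref{th:loss} are new already for semialgebraic data.

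\subsection{Organization}
Section \ref{sec:def} contains the definitions and the counterexamples. Section \ref{sec:prelim} studies the flow for short times, and Section \ref{sec:flow} proves the main result. Consequences for the chain rule and for critical values are drawn in Section \ref{sec:cons}, and applied to \eqref{eq:loss} in Section \ref{sec:opt}. Section \ref{sec:concl} concludes. Three technical lemmas are placed in Appendix \ref{sec:app}.

\section{Notation and definitions}\label{sec:def}

\paragraph{Notation.}
Manifolds are embedded submanifolds of Euclidean spaces, without boundary. The tangent space of $N$ at $x$ is $T_xN$, and $dg(x)$ is the differential of a map $g$ defined on $N$. Gradients are identified with Jacobians having one row. Results of \cite{MP} and \cite{BP} are numbered as in their arXiv versions.

\paragraph{Conservative Jacobians and countable smoothness.}
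Let $f\colon\RR^p\to\RR^n$ be locally Lipschitz, and let $D\colon\RR^p\rightrightarrows\RR^{n\times p}$ be locally bounded, with closed graph and nonempty values. Following \cite{BP}, $D$ is \emph{conservative} for $f$ if, for every absolutely continuous curve $\gamma$ and almost every $r$, one has $(f\circ\gamma)'(r)=J\dot\gamma(r)$ for all $J\in D(\gamma(r))$. In this case $f$ is called \emph{path differentiable}. The map $\conv D$ is then conservative as well, and for $n=1$ it contains the Clarke subdifferential $\partial^cf$ \cite[Corollary 1]{BP}.

\begin{definition}[Countable smoothness]\label{def:cs}
Let $\mathcal O\subset\RR^p$ be open, $f\colon\mathcal O\to\RR^n$ and $D\colon\mathcal O\rightrightarrows\RR^{n\times p}$. A \emph{$C^k$ patch} is a pair $(N,g)$, where $N\subset\RR^p$ is a $C^k$ manifold and $g\colon N\to\RR^n$ is $C^k$. It \emph{fits} $(f,D)$ at $x$ if
\[
x\in N,\qquad f(x)=g(x),\qquad Jv=dg(x)v\quad\forall J\in D(x),\ \forall v\in T_xN.
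\]
The pair $(f,D)$ is \emph{countably smooth} if, for every integer $k\ge1$, there is a countable family of $C^k$ patches such that at each point of $\mathcal O$ one of them fits $(f,D)$.
\end{definition}

A patch is not required to fit at every point of its manifold. It suffices to check the property on each ball.

\paragraph{Definability.}
We fix an o-minimal expansion of the real field, see \cite{vdD,vdDM}. A map, possibly set valued, is \emph{locally definable} if its restriction to every ball is definable. This covers semialgebraic maps, analytic maps and their compositions, as long as they are continuous. The Clarke Jacobian of a locally definable, locally Lipschitz map is locally definable and conservative.

Suppose that $f$ and a conservative Jacobian $D$ are locally definable. Let $\chi$ be a semialgebraic $C^1$ function with compact support, equal to $1$ near a given closed ball. Then
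\begin{equation}\label{eq:cutoff}
(\chi f,\ \chi D+f\nabla\chi^\top)
\end{equation}
consists of a definable Lipschitz map and a bounded definable conservative Jacobian, and equals $(f,D)$ on that ball. Convexity of the values is preserved.

We use three known facts, in which $k\ge1$ is arbitrary.
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} \emph{Cell decomposition} \cite[Chapters 3 and 7]{vdD}, \cite{vdDM}. Given finitely many definable sets and maps, $\RR^n$ has a finite partition into definable $C^k$ cells such that each set is a union of cells and each map is $C^k$ on each cell. The projections of the cells to the first $l$ coordinates partition $\RR^l$. A cell with projection $C$ is either open in $C\times\RR^{n-l}$, or has all its fibers of empty interior. A cell of dimension $d$ is a $C^k$ manifold, which some coordinate projection maps diffeomorphically onto an open subset of $\RR^d$. In particular, a definable $C^k$ map on a cell has a definable $C^k$ extension to an open set, and the boundary of a definable set has empty interior.

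\item\label{D2} \emph{Lipschitz graphs.} Let $E\subset\RR^l\times\RR^n$ be definable, with fibers $E_b\subset\RR^n$ of empty interior. There are an integer $\Lambda$, finitely many orthogonal matrices $Q_i$, and definable functions $\psi_i\colon\RR^l\times\RR^{n-1}\to\RR$ which are $\Lambda$-Lipschitz in their second argument, such that
\[
E_b\subset\bigcup_iQ_i\big(\operatorname{graph}\psi_i(b,\cdot)\big)\qquad\forall b\in\RR^l.
\]
This follows from the $L$-regular decomposition with parameters of Kurdyka and Parusi\'nski \cite[Proposition 1.4]{KP}. Indeed, a nonopen $L$-regular cell is the graph of a Lipschitz function on a subset of a hyperplane, and McShane's extension formula is definable.

\item\label{D3} \emph{Projection formula} \cite[Lemma 4 and Theorem 4]{BP}, applied to each coordinate. If $f$ and a conservative Jacobian $D$ are definable, then $\RR^p$ has a finite partition into definable $C^k$ cells $S$ such that $(S,f|_S)$ is a $C^k$ patch which fits $(f,D)$ at every point of $S$. Every finer partition into $C^k$ cells has the same property.
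\end{enumerate}
By \eqref{eq:cutoff} and \ref{D3}, locally definable conservative pairs are countably smooth.

\paragraph{Dynamical systems.}
As in \cite{MP}, $J_F$ is a conservative Jacobian of $F$ with convex values, bounded in operator norm by a constant $K$. Thus $F$ is $K$-Lipschitz and $\phi$ is defined on $\RR^p\times\RR$.

\begin{theoremMP}[{\cite[Theorem 1]{MP}}]
For every $T\ge0$, $U(\cdot,T)$ is conservative for $\phi(\cdot,T)$.
\end{theoremMP}

Our results require the following in addition.

\begin{assumption}\label{ass}
The maps $F$ and $J_F$ are locally definable.
\end{assumption}

\subsection{Failure without definability}\label{sec:failure}
Let $\mathcal C\subset[0,1]$ be the middle thirds Cantor set. Choose $b\in C^\infty(\RR)$ whose derivative is bounded, nonnegative and vanishes exactly on $\mathcal C$, so that $b$ is strictly increasing. Set
\[
F(x)=\big(0,\ 1,\ \max\{x_1-b(x_2),0\}\big).
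\]
This field is Lipschitz and path differentiable. Together with its Clarke Jacobian, it is fitted everywhere by three $C^\infty$ patches. The last coordinate of $\phi((\theta,0,0),1)$ is
\[
f(\theta)=\int_0^1\max\{\theta-b(t),0\}\,dt,\qquad\text{with } f'=b^{-1}\text{ on }[b(0),b(1)].
\]
Suppose that $(\phi(\cdot,1),U(\cdot,1))$ were countably smooth. By Lemma \ref{lem:calculus}, and since manifolds of dimension zero are countable, $f$ would agree on an uncountable set $E\subset b(\mathcal C)$ with a $C^2$ function $g$ defined on an open set. After removing countably many points, $E$ has no isolated point. Then $g'=b^{-1}$ on $E$, so the difference quotients of $b^{-1}$ along $E$ have finite limits. This contradicts $b'=0$ on $\mathcal C$. Hence piecewise smoothness cannot replace Assumption \ref{ass}.

The consequences drawn in Section \ref{sec:cons} also fail for general path differentiable fields. For $F(x)=(0,\operatorname{dist}(x_1,\mathcal C))$, the flow is nondifferentiable along the $x_1$ axis at every point of $\mathcal C$. For $F(x)=(0,0,w(x_1,x_2))$, where $w$ is a compactly supported version of Whitney's $C^1$ function \cite{Whi}, the last coordinate of $\phi((\theta_1,\theta_2,0),1)$ has an interval of critical values.

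\section{Preliminary results}\label{sec:prelim}

Throughout this section, $F$ and $J_F$ are definable. Let $\mathfrak R$ be the expansion of the ordered real field by their two graphs. It is o-minimal, and by the L\"owenheim--Skolem theorem it has a countable elementary substructure $\Bbbk$. \emph{In this section, ``definable'' means definable in $\mathfrak R$ with parameters in $\Bbbk$.} There are thus only countably many definable sets.

Facts \ref{D1}--\ref{D3} remain true with this convention, the $Q_i$ having entries in $\Bbbk$. Indeed, each of them asserts the existence of finitely many objects with first order properties, and by elementarity the parameters of these objects can be chosen in $\Bbbk$. Partially defined functions are extended by zero.

\subsection{A Hardy field with parameters}
Fix $d\ge0$ and a point $a\in\RR^d$ which is \emph{generic}, in the sense that it lies in no definable set with empty interior. Every definable set containing $a$ is then a neighborhood of $a$.

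A \emph{box} is a set $B\times(0,\tau)$, where $B$ is an open ball centered at $a$ and $\tau>0$. Its points are denoted by $(u,t)$. A property holds \emph{eventually} if it holds on some box, and \emph{frequently} if it holds at some point of every box. A \emph{germ} is a function on a box, up to eventual equality. We write $g=O(\rho)$ if $\|g\|\le C\rho$ eventually, for some integer $C$.

Call a set $\HH$ of real valued germs \emph{admissible} if
\begin{enumerate}[label=(H\arabic*)]
\item it contains the coordinates $u_1,\dots,u_d,t$;
\item $f(g)\in\HH$ whenever $g\in\HH^m$ and $f\colon\RR^m\to\RR$ is definable;
\item each $g\in\HH$ is eventually continuous in $(u,t)$ and differentiable in $t$, and $\partial_tg\in\HH$.
\end{enumerate}
The germs of definable functions form an admissible set. To see this, apply \ref{D1} to such a function and to $\{t=0\}$. The point $a$ lies in an open cell of $\RR^d$, and the cell lying over it just above $\{t=0\}$ contains a box.

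By Zorn's lemma we may fix a \emph{maximal} admissible set $\HH$. For $g\in\HH^m$ and a definable set $E\subset\RR^m$, the germ $\mathbf 1_E(g)$ is eventually continuous. Since boxes are connected,
\begin{equation}\label{eq:dich}
g\in E\text{ frequently}\quad\Longrightarrow\quad g\in E\text{ eventually}.
\end{equation}
In particular, each element of $\HH$ is eventually positive, eventually negative or eventually zero.

Our aim is to show that $\HH$ contains the solutions of Lipschitz systems. Maximality enters only through the next lemma. For $y\in\RR^n$ we write $y=(y',y_n)$, with $y'\in\RR^{n-1}$.

\begin{lemma}\label{lem:graph}
Let $y$ be a continuous germ with values in $\RR^n$ such that $\partial_ty=G(g,y)$, where $G$ is definable and $g\in\HH^m$. Suppose that $y\notin\HH^n$. Then, after a definable orthogonal change of coordinates in $\RR^n$,
\[
y_n=\psi(h,y')\quad\text{frequently}
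\]
for some $h\in\HH^l$ and some definable $\psi$ which is $\Lambda$-Lipschitz in its second argument, $\Lambda$ being an integer.
\end{lemma}

\begin{proof}
Suppose first that \eqref{eq:dich} holds for all tuples $(h,y)$ with $h\in\HH^l$ and $l\ge0$. Let $\HH'$ be the set of all germs $f(h,y)$ with $f$ definable. It satisfies (H1) and (H2). Given $f$, the tuple $(h,y)$ lies eventually in a single cell, on which $f$ agrees with a definable $C^1$ function $\tilde f$ on an open set. Hence $f(h,y)$ is eventually continuous, and
\[
\partial_t\big(f(h,y)\big)=d\tilde f(h,y)\big(\partial_th,G(g,y)\big)\in\HH'.
\]
So $\HH'$ is admissible and strictly larger than $\HH$, which is impossible.

There are therefore $h\in\HH^l$ and a definable set $E_0$ such that $(h,y)$ is frequently in $E_0$ and frequently outside $E_0$. Take a cell decomposition of $\RR^{l+n}$ compatible with $E_0$. By \eqref{eq:dich}, $h$ lies eventually in one projected cell $C\subset\RR^l$. Let $E$ be the union of the cells over $C$ which are not open in $C\times\RR^n$. If $(h,y)$ eventually avoided $E$, then by connectedness it would eventually stay in a single cell, contrary to the choice of $E_0$. Thus $(h,y)\in E$ frequently. By \ref{D2}, the fibers of $E$ are covered by finitely many families of Lipschitz graphs, and one of these families is met frequently.
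\end{proof}

For a continuous germ $g=O(t^{-1/2})$, put $\II g(u,t)=\int_0^tg(u,s)\,ds$. This germ is continuous by dominated convergence. The first part of the next lemma adapts the classical adjunction of primitives to a Hardy field.

\begin{lemma}\label{lem:int}
\begin{enumerate}[label=(\alph*)]
\item If $g\in\HH$ and $g=O(t^{-1/2})$, then $\II g\in\HH$.
\item Let $\rho\in\HH$ satisfy $0\le\rho=O(t^{1/2})$. Then $\II\rho\le t\rho$ eventually. Moreover, a bounded continuous germ $e\ge0$ such that $e=O(\rho+\II e)$ satisfies $e=O(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose not. Lemma \ref{lem:graph} with $n=1$ gives $z\in\HH$ such that $\II g=z$ frequently. For some integer $C$ we then have $|z|\le Ct^{1/2}$ frequently, hence eventually. So, for $u$ near $a$, $(\II g-z)(u,t)\to0$ as $t\to0$. The derivative $\partial_t(\II g-z)=g-\partial_tz$ belongs to $\HH$. If it were eventually positive or eventually negative, $\II g-z$ would eventually be nonzero. Hence it is eventually zero and $\II g=z\in\HH$, a contradiction.

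(b) The germ $\partial_t\rho$ is not eventually negative, because $\rho\ge0$ and $\rho\to0$ as $t\to0$. Thus $\rho$ is nondecreasing in $t$ on some box, which gives the first claim. The second is Gr\"onwall's inequality with a nondecreasing source term.
\end{proof}

The following proposition is the key step. The Picard map improves any approximation of a solution by a factor $t$. On the other hand, we show that a solution outside $\HH^n$ would have a best approximation in $\HH^n$, obtained by solving a system with one unknown fewer.

\begin{proposition}[Closure under Lipschitz systems]\label{prop:ode}
Let $G\colon\RR^m\times\RR^n\to\RR^n$ and $c\colon\RR^d\to\RR^n$ be definable, and let $g\in\HH^m$. Assume that $G(g,0)=O(t^{-1/2})$ and that, for some integer $\kappa$, the map $G(g(u,t),\cdot)$ is eventually $\kappa$-Lipschitz. Then, on some box, the equation
\[
y=c(u)+\II G(g,y)
\]
has for each $u$ a unique bounded continuous solution $y(u,\cdot)$, and $y\in\HH^n$.
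\end{proposition}

\begin{proof}
The map $c$ is continuous near the generic point $a$. Replacing $y$ by $y-c$ and appending $c$ to $g$, we may assume that $c=0$.

\emph{Step 1: continuity.} Among the definable cells $C$ which eventually contain $g$, and such that $G(b,\cdot)$ is $\kappa$-Lipschitz for all $b\in C$, choose one of least dimension. Let $C'$ be the definable set of points of $C$ at which $G(\cdot,z)|_C$ is discontinuous for some $z\in\RR^n$. By the uniform Lipschitz bound, it suffices to consider rational $z$. For each of them the discontinuity set is nowhere dense in $C$, by \ref{D1}. By Baire's theorem $C'$ has empty interior in $C$, so it is a finite union of cells of smaller dimension. By minimality and \eqref{eq:dich}, $g$ eventually avoids $C'$.

Consequently $(u,t,z)\mapsto G(g(u,t),z)$ is continuous on the product of a box with $\RR^n$. Take this box so that $\kappa\tau<1$. The Picard map $\Pi z=\II G(g,z)$ is then a contraction on bounded continuous functions, both for fixed $u$ and on the whole box. Hence $y$ exists, is unique and is continuous in $(u,t)$. Clearly $y=O(t^{1/2})$.

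\emph{Step 2: orders of approximation.} We prove that $y\in\HH^n$ by induction on $n$, the case $n=0$ being void. Suppose that $y\notin\HH^n$, and set
\[
\PP=\big\{\rho\in\HH:\ 0\le\rho=O(t^{1/2}),\ \ y-z=O(\rho)\text{ for some }z\in\HH^n\big\}.
\]
We have $t^{1/2}\in\PP$. Every $\rho\in\PP$ is eventually positive, since $y\notin\HH^n$. Let $\rho\in\PP$ and let $z$ be as in the definition. Then $z=O(t^{1/2})$, so $\Pi z\in\HH^n$ by Lemma \ref{lem:int}(a). By Lemma \ref{lem:int}(b), $\|y-\Pi z\|\le\kappa\II\|y-z\|=O(t\rho)$. Thus
\begin{equation}\label{eq:improve}
\rho\in\PP\quad\Longrightarrow\quad t\rho\in\PP.
\end{equation}

\emph{Step 3: a best approximation.} Apply Lemma \ref{lem:graph}. The change of coordinates affects neither the hypotheses nor $\PP$. The germ $e=y_n-\psi(h,y')$ vanishes frequently. Let $\rho\in\PP$, with $y-z=O(\rho)$ and $z\in\HH^n$. The germ $e_z=z_n-\psi(h,z')$ belongs to $\HH$, and $e-e_z=O(\rho)$. So for some integer $C$ we have $|e_z|\le C\rho$ frequently, hence eventually by \eqref{eq:dich}. Therefore
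\begin{equation}\label{eq:e}
e=O(\rho)\qquad\forall\rho\in\PP.
\end{equation}
Taking $\rho=t^{1/2}$ shows that $\psi(h,0)=O(t^{1/2})$. Let $G'$ denote the first $n-1$ components of $G$. The reduced system
\[
w'=\II G'\big(g,w',\psi(h,w')\big)
\]
then satisfies the hypotheses of the proposition with $n-1$ unknowns. By induction its solution belongs to $\HH^{n-1}$. Put $w=(w',\psi(h,w'))\in\HH^n$, and note that $w=O(t^{1/2})$. Eventually,
\[
\|y-w\|\le|e|+(1+\Lambda)\|y'-w'\|\le|e|+(1+\Lambda)\kappa\,\II\|y-w\|.
\]
From \eqref{eq:e} and Lemma \ref{lem:int}(b) we obtain
\begin{equation}\label{eq:best}
y-w=O(\rho)\qquad\forall\rho\in\PP.
\end{equation}

\emph{Step 4: contradiction.} Consider the residual $\rho_0=\|w-\Pi w\|\in\HH$. Since $\Pi y=y$,
\[
\rho_0\le\|y-w\|+\kappa\II\|y-w\|,\qquad \|y-w\|\le\rho_0+\kappa\II\|y-w\|.
\]
The first inequality and \eqref{eq:best} give $\rho_0=O(\rho)$ for all $\rho\in\PP$. In particular $\rho_0=O(t^{1/2})$. The second inequality and Lemma \ref{lem:int}(b) then give $\rho_0\in\PP$. By \eqref{eq:improve}, $t\rho_0\in\PP$, whence $\rho_0=O(t\rho_0)$. This is impossible for a positive germ.
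\end{proof}

We turn to derivatives in $u$. Let $\HH_j$ be the set of $g\in\HH$ which are eventually of class $C^j$ in $u$, with $\partial_u^\beta g\in\HH$ for all multi-indices $|\beta|\le j$. For vector or matrix valued germs, membership is understood entrywise.

\begin{lemma}\label{lem:der}
Let $g$ have entries in $\HH_j$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is definable, then $f(g)\in\HH_j$.
\item If $g=O(1)$, then $\partial_u^\beta g=O(t^{-\varepsilon})$ for all $|\beta|\le j$ and all rational $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The germ $g$ lies eventually in a cell on which $f$ agrees with a definable $C^j$ function on an open set. The chain rule and (H2) give the claim.

(b) We may assume that $g$ is scalar, and argue by induction on $|\beta|$. Let $h=\partial^\beta_ug$ with $|\beta|<j$, so that $h=O(t^{-\varepsilon/2})$. If $|\partial_{u_i}h|\le t^{-\varepsilon}$ does not hold eventually, then $|\partial_{u_i}h|>t^{-\varepsilon}$ on a box, by \eqref{eq:dich}. Apply the mean value theorem between $a$ and $a+re_i$, for a fixed small $r>0$. It gives $rt^{-\varepsilon}\le 2Ct^{-\varepsilon/2}$ for some $C$ and all small $t$, which is false.
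\end{proof}

\subsection{The flow for short times}
Fix $k\ge1$. By \ref{D3}, $\RR^p$ is partitioned into finitely many definable $C^{k+1}$ cells $S$, on which $F$ is $C^{k+1}$ and
\begin{equation}\label{eq:proj}
Jv=d(F|_S)(x)v\qquad\forall x\in S,\ J\in J_F(x),\ v\in T_xS.
\end{equation}
We may assume that $F$ is tangent to each $S$ either everywhere or nowhere. To achieve this, partition $S$ into cells compatible with $\{x\in S:F(x)\in T_xS\}$. The new cells of dimension $\dim S$ are open in $S$ and have the required property. The others are treated by induction on the dimension. We call the resulting cells \emph{strata}.

Let $\MM$ be the collection of nonempty definable $C^{k+1}$ manifolds $M\subset\RR^p$ for which there are $\tau>0$ and strata $S^+,S^-$ such that
\begin{enumerate}[label=(M\arabic*)]
\item $M$ is contained in a stratum, and $F$ is tangent to $M$ everywhere or nowhere;
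\item $\phi(M,t)\subset S^+$ and $\phi(M,-t)\subset S^-$ for $0<t<\tau$;
\item $\phi(\cdot,t)|_M$ is $C^k$ for $|t|<\tau$.
\end{enumerate}
This collection is countable, and $S^\pm$ are determined by $M$.

\begin{proposition}\label{prop:short}
The manifolds of $\MM$ cover $\RR^p$.
\end{proposition}

\begin{proof}
Let $x\in\RR^p$, and let $C$ be a definable $C^{k+1}$ cell of least dimension $d$ containing $x$. Let $\sigma$ be a definable $C^{k+1}$ diffeomorphism from an open subset of $\RR^d$ onto $C$. By minimality of $d$, the point $a=\sigma^{-1}(x)$ is generic, and we use the corresponding set $\HH$.

We show that $M=\sigma(B)$ belongs to $\MM$ for every sufficiently small open ball $B\ni a$ with rational center and radius. Property (M1) holds because definable sets containing $a$ are neighborhoods of $a$. It suffices to prove (M2) and (M3) for positive times, as the same argument applies to $(-F,-J_F)$.

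Put $y(u,t)=\phi(\sigma(u),t)$. Proposition \ref{prop:ode} gives $y\in\HH^p$, and (M2) follows from \eqref{eq:dich}. For (M3) we show that $y$ has entries in $\HH_k$.

Let $A(u,t)$ be the element of least Frobenius norm of $J_F(y(u,t))$. It is a bounded definable function of $y$, so its entries are in $\HH$. By Proposition \ref{prop:ode}, the solution of
\begin{equation}\label{eq:W}
W=\jac\sigma(u)+\II(AW)
\end{equation}
has entries in $\HH$, and in particular it is continuous on a box. Moreover $W(u,t)\in U(\sigma(u),t)\jac\sigma(u)$. By Theorem A, the locally Lipschitz map $r\mapsto y(u+re_i,t)$ has derivative $W(u+re_i,t)e_i$ almost everywhere. By continuity of $W$, this holds everywhere. Hence $\partial_uy=W$, and $y$ has entries in $\HH_1$.

Suppose that $y$ has entries in $\HH_j$, where $1\le j<k$. By Lemma \ref{lem:der}, so does $A$, and $\partial_u^\beta A=O(t^{-1/2})$ for $|\beta|\le j$. By dominated convergence, $u\mapsto A(u,\cdot)$ is $C^j$ near $a$ with values in $L^1(0,\tau)$, for small $\tau$. Thus the operator
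\[
\mathcal V_u\colon Y\mapsto\int_0^{\,\cdot} A(u,s)Y(s)\,ds
\]
on $C([0,\tau],\RR^{p\times d})$ is a $C^j$ function of $u$ in operator norm. Its norm is less than $1$ if $K\tau<1$. It follows that $W(u,\cdot)=(\mathrm{Id}-\mathcal V_u)^{-1}\jac\sigma(u)$ is $C^j$ in $u$ for the supremum norm. Its derivatives are therefore $O(1)$, and differentiating \eqref{eq:W} gives
\[
\partial_u^\beta W=\partial_u^\beta\jac\sigma(u)+\II\Big(A\,\partial_u^\beta W+\sum_{\nu\le\beta,\ \nu\ne\beta}\binom{\beta}{\nu}\partial_u^{\beta-\nu}A\ \partial_u^\nu W\Big).
\]
The sum is $O(t^{-1/2})$. By induction on $|\beta|$, Proposition \ref{prop:ode} shows that $\partial_u^\beta W$ has entries in $\HH$ for $|\beta|\le j$. Hence $y$ has entries in $\HH_{j+1}$.
\end{proof}

\subsection{Exact variations}
An \emph{exact variation} along $t\mapsto\phi(x,t)$ is an absolutely continuous curve $w$ such that, for almost all $t$,
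\[
\dot w(t)=Jw(t)\qquad\text{for \emph{every} }J\in J_F(\phi(x,t)).
\]
For $s\in\RR$, let $R(x,s)$ be the set of pairs $(w(0),w(s))$, where $w$ is an exact variation on the segment between $0$ and $s$. These sets have the following properties.
\begin{enumerate}[label=(R\arabic*)]
\item $R(x,s)$ is a linear space which contains $(F(x),F(\phi(x,s)))$.
\item If $(v,v')\in R(x,s)$, then $(v',v)\in R(\phi(x,s),-s)$. If also $(v',v'')\in R(\phi(x,s),s')$ and $s,s'\ge0$, then $(v,v'')\in R(x,s+s')$.
\item If $s\ge0$, every $V\in U(x,s)$ is invertible, and $v'=Vv$ for all $(v,v')\in R(x,s)$.
\end{enumerate}
Property (R1) is the chain rule for $F$ along the trajectory, and (R2) follows by translation and concatenation. For (R3), let $V(\cdot)$ solve \eqref{eq:sens}, let $w$ be an exact variation and let $v\in\RR^p$. The curve $e(t)=V(t)v-w(t)$ satisfies $\|\dot e\|\le K\|e\|$, so it vanishes identically or nowhere. Taking $v=w(0)$ gives the identity, and taking $w=0$ gives invertibility.

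For $M\in\MM$, define
\[
M^\pm=\big\{(x,s)\in M\times\RR:\ \pm s>0,\ \ \phi(x,rs)\in S^\pm\text{ for all }r\in(0,1]\big\}.
\]

\begin{lemma}\label{lem:arc}
The sets $M^\pm$ are open in $M\times\RR$, and $\phi|_{M^\pm}$ is $C^k$. For $(x,s)\in M^\pm$ and $(v,\delta)\in T_xM\times\RR$,
\[
\big(v+\delta F(x),\ d(\phi|_{M^\pm})(x,s)(v,\delta)\big)\in R(x,s).
\]
\end{lemma}

\begin{proof}
We treat $M^+$, the other case being symmetric. The stratum $S=S^+$ contains an arc of a trajectory, so $F$ is tangent to it somewhere, hence everywhere. Thus $F|_S$ is a $C^k$ vector field on $S$. Its maximal flow is $C^k$ on an open subset of $S\times\RR$. By uniqueness, this flow is the restriction of $\phi$ to the arcs which stay in $S$.

Let $(x,s)\in M^+$ and $0<r<\min\{s,\tau\}$. For $(\tilde x,\tilde s)\in M\times\RR$ near $(x,s)$, write
\[
\phi(\tilde x,\tilde s)=\phi(\phi(\tilde x,r),\tilde s-r).
\]
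With (M2) and (M3), this proves openness and smoothness. Since $r$ is arbitrarily small, it also shows that $w(t)=d(\phi(\cdot,t)|_M)(x)v$ is tangent to $S$ and solves the variational equation of $F|_S$ on $(0,s]$. Furthermore, $\phi(\cdot,t)-\mathrm{Id}$ is $(e^{Kt}-1)$-Lipschitz, so $w$ is bounded and $w(t)\to v$ as $t\to0$. By \eqref{eq:proj}, $w$ is an exact variation on $[0,s]$. This is the claim for $\delta=0$. The general case follows from (R1).
\end{proof}

\section{Countable smoothness of the flow}\label{sec:flow}

We now assemble these arcs by a multiple shooting argument.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold and let $T\ge0$.
\begin{enumerate}[label=(\roman*)]
\item The pair $(\phi(\cdot,T),U(\cdot,T))$ is countably smooth.
\item For every $k\ge1$, there is a closed set $\Sigma_k\subset\RR^p$, contained in countably many $C^k$ manifolds of dimension less than $p$, outside which $\phi(\cdot,T)$ is $C^k$ and $U(x,T)=\{\jac_x\phi(x,T)\}$.
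\end{enumerate}
\end{theorem}

\begin{proof}
The case $T=0$ is trivial, so let $T>0$. It suffices to prove both claims on each ball, and the trajectories starting from a ball remain in a larger ball up to time $T$. By \eqref{eq:cutoff}, we may therefore assume that $F$ and $J_F$ are definable. Fix $k$, and take the strata and the collection $\MM$ of Section \ref{sec:prelim}.

Call \emph{itinerary} a sequence $(M_0,\dots,M_q)$ in $\MM$, with $q\ge1$, such that $F$ is nowhere tangent to $M_i$ for $0<i<q$. There are countably many itineraries. To each of them we attach the set $P$ of points $z=(x_0,\dots,x_q,s_1,\dots,s_q)$ such that
\[
(x_{i-1},s_i)\in M_{i-1}^+,\qquad(x_i,-s_i)\in M_i^-\qquad(1\le i\le q),
\]
and the maps $\Psi=(\Psi_1,\dots,\Psi_q)\colon P\to\RR^{qp}$ and $\Theta\colon P\to\RR$ given by
\[
\Psi_i(z)=\phi(x_{i-1},s_i)-\phi(x_i,-s_i),\qquad\Theta(z)=2(s_1+\dots+s_q).
\]
By Lemma \ref{lem:arc}, $P$ is open in $M_0\times\dots\times M_q\times\RR^q$ and $\Psi$ is $C^k$. If $\Psi(z)=0$, then $x_i=\phi(x_0,t_i)$, where $t_i=2(s_1+\dots+s_i)$.

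\emph{Step 1: every trajectory has an itinerary.} Let $x\in\RR^p$ and $X=\phi(x,\cdot)$. Consider the times in $(0,T)$ at which the stratum containing $X(t)$ is not locally constant. By Proposition \ref{prop:short} and (M2), they have no accumulation point in $[0,T]$. List them as $t_1<\dots<t_{q-1}$, and put $t_0=0$, $t_q=T$. Choose $M_i\in\MM$ containing $x_i=X(t_i)$.

Suppose that $F$ were everywhere tangent to $M_i$ for some $0<i<q$. By uniqueness of solutions, $X$ would stay in $M_i$ near $t_i$, hence in one stratum. This contradicts the choice of $t_i$. By (M1), the sequence $(M_0,\dots,M_q)$ is thus an itinerary. With $s_i=(t_i-t_{i-1})/2$, we obtain $z\in P$ such that
\begin{equation}\label{eq:shoot}
x_0=x,\qquad x_q=\phi(x,T),\qquad\Psi(z)=0,\qquad\Theta(z)=T.
\end{equation}

\emph{Step 2: the linearized equations.} Let $z$ be any zero of $\Psi$, and let
\[
\zeta=(v_0,\dots,v_q,\delta_1,\dots,\delta_q)\in\ker d\Psi(z).
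\]
Put $c_0=0$ and $c_i=2(\delta_1+\dots+\delta_i)$, so that $c_q=d\Theta(z)\zeta$. Apply Lemma \ref{lem:arc} to the two terms of $\Psi_i$, whose differentials agree on $\zeta$. By (R2),
\[
\big(v_{i-1}+\delta_iF(x_{i-1}),\ v_i-\delta_iF(x_i)\big)\in R(x_{i-1},2s_i).
\]
By (R1) we may subtract $(c_{i-1}+\delta_i)(F(x_{i-1}),F(x_i))$, which gives
\[
\big(v_{i-1}-c_{i-1}F(x_{i-1}),\ v_i-c_iF(x_i)\big)\in R(x_{i-1},2s_i).
\]
Concatenating and using (R3), we find
\begin{equation}\label{eq:kernel}
v_i=Vv_0+c_iF(x_i)\qquad\forall V\in U(x_0,t_i),\quad 1\le i\le q.
\end{equation}
Suppose that $v_0=0$ and $c_q=0$. Then $c_iF(x_i)=v_i\in T_{x_i}M_i$, which forces $c_i=0$ for $0<i<q$. So all the $\delta_i$ and $v_i$ vanish. We have shown that
\begin{equation}\label{eq:inj}
\zeta\mapsto(v_0,c_q)\text{ is injective on }\ker d\Psi(z).
\end{equation}

\emph{Step 3: proof of (i).} For each itinerary, apply Lemma \ref{lem:elim} to the map $(\Psi,\Theta-T)$, with $\pi(z)=x_0$ and $\eta(z)=x_q$. Altogether this yields countably many $C^k$ patches. Given $x$, choose $z$ as in \eqref{eq:shoot} and put $E=\ker d\Psi(z)\cap\ker d\Theta(z)$. By \eqref{eq:inj}, one of the patches $(N,g)$ satisfies
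\[
x\in N,\quad g(x)=\phi(x,T),\quad T_xN=\{v_0:\zeta\in E\},\quad dg(x)v_0=v_q\ \text{ for }\zeta\in E.
\]
Since $c_q=0$ on $E$, \eqref{eq:kernel} gives $v_q=Vv_0$ for all $V\in U(x,T)$. So this patch fits at $x$.

\emph{Step 4: proof of (ii).} Suppose that the manifold $N$ obtained for $x$ has dimension $p$. Then $\dim E=p$, and $v_0$ ranges over $\RR^p$ as $\zeta$ ranges over $E$. The matrices in \eqref{eq:kernel} are invertible. Hence $\dim M_0=\dim M_q=p$, while $T_{x_i}M_i\oplus\RR F(x_i)=\RR^p$ for $0<i<q$. Therefore
\[
\dim P=2p+(q-1)(p-1)+q=(qp+1)+p,
\]
and $(\Psi,\Theta)\colon P\to\RR^{qp+1}$ is a submersion at $z$. Near $z$, the set $\{\Psi=0,\Theta=T\}$ is thus a $C^k$ manifold, which $\pi$ maps diffeomorphically onto a neighborhood of $x$. On this neighborhood $\phi(\cdot,T)=\eta\circ\pi^{-1}$ is $C^k$. By \eqref{eq:kernel}, which holds at every zero of $\Psi$, the set $U(\cdot,T)$ reduces there to the Jacobian.

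Let $\Sigma_k$ be the closed set of points having no neighborhood with these two properties. We have shown that it is covered by the patches of dimension less than $p$.
\end{proof}

The same construction sharpens \cite[Corollary 1]{MP}, which concerns joint dependence on the initial condition and on time.

\begin{corollary}
Under Assumption \ref{ass}, the flow $\phi$ and the map $(x,t)\rightrightarrows(U(x,t),F(\phi(x,t)))$ form a countably smooth pair on $\RR^p\times(0,\infty)$.
\end{corollary}

\begin{proof}
Localize as before. In Step 3, apply Lemma \ref{lem:elim} to $\Psi$ alone, with $\pi(z)=(x_0,\Theta(z))$ and $\eta(z)=x_q$. Its hypothesis is \eqref{eq:inj}, and the required identity is \eqref{eq:kernel} for $i=q$.
\end{proof}

\begin{remark}
By Lemma \ref{lem:calculus}, countable smoothness passes to finite compositions of such flows. Treating time as a state variable, this covers time dependent fields which are Lipschitz and locally definable on each of finitely many time intervals.
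\end{remark}

\section{Consequences: chain rule and critical values}\label{sec:cons}

\subsection{A chain rule with countably many exceptions}

\begin{corollary}\label{cor:chain}
Let Assumption \ref{ass} hold, let $T\ge0$ and let $\gamma\colon[0,1]\to\RR^p$ be any curve. At all but countably many of the points $r$ where $\gamma$ is differentiable, $\phi(\gamma(\cdot),T)$ is differentiable and \eqref{eq:chain} holds.
\end{corollary}

\begin{proof}
Take $C^1$ patches $(N_j,g_j)$ from Theorem \ref{th:main}, and let $E_j$ be the set of $r$ such that $(N_j,g_j)$ fits at $\gamma(r)$. These sets cover $[0,1]$. We discard their isolated points, which are countably many.

Let $r$ be a remaining point at which $v=\dot\gamma(r)$ exists, and put $x=\gamma(r)$. As $r$ is a nonisolated point of some $E_j$, we have $v\in T_xN_j$. Hence $U(x,T)v$ consists of a single vector $\xi$. By Theorem A, the derivative of $s\mapsto\phi(x+sv,T)$ belongs almost everywhere to $U(x+sv,T)v$. These sets shrink to $\xi$ as $s\to0$, because $U(\cdot,T)$ is bounded and has a closed graph. So $\phi(x+sv,T)=\phi(x,T)+s\xi+o(s)$. Since the flow is Lipschitz, $\phi(\gamma(r+s),T)$ has the same expansion.
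\end{proof}

\subsection{A Sard theorem}

\begin{proposition}\label{prop:sard}
Let $f\colon\RR^m\to\RR$, and let $(f,D)$ be countably smooth. Then $\{f(x):0\in\conv D(x)\}$ has Hausdorff dimension zero.
\end{proposition}

\begin{proof}
Fix $k$. If $0\in\conv D(x)$ and a $C^k$ patch $(N,g)$ fits at $x$, then $dg(x)=0$. Thus $f(x)$ is a critical value of $g$. The critical values of a $C^k$ function on a manifold of dimension at most $m$ form a set of Hausdorff dimension at most $m/k$ \cite[Theorem 3.4.3]{Fed}. This bound is stable under countable unions, and $k$ is arbitrary.
\end{proof}

\section{Minimization of integral costs with parameterized ODE constraints}\label{sec:opt}

\subsection{Problem setting}
We return to \eqref{eq:loss}, with $\theta\in\RR^m$. Let $H\colon\RR^{p+m}\to\RR^p$ be Lipschitz, with a bounded conservative Jacobian $J_H$. Let $\ell,\ell_T\colon\RR^p\to\RR$ be locally Lipschitz, with conservative gradients $D_\ell,D_{\ell_T}$. Throughout this section, the three set valued maps have convex values and \emph{all six maps are locally definable}.

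Let $\mathcal Y(\theta)$ be the set of solutions of
\[
\dot Y(t)=J_z(t)Y(t)+J_\theta(t),\qquad Y(0)=0\in\RR^{p\times m},
\]
for all measurable selections $(J_z(t),J_\theta(t))\in J_H(Z_\theta(t),\theta)$. Let $\mathcal W(\theta)$ be the set of measurable selections $w(t)\in D_\ell(Z_\theta(t))$. Put
\begin{align*}
D_I(\theta)&=\Big\{\int_0^TY(t)^\top w(t)\,dt:\ Y\in\mathcal Y(\theta),\ w\in\mathcal W(\theta)\Big\},\\
D_T(\theta)&=\big\{Y(T)^\top v:\ Y\in\mathcal Y(\theta),\ v\in D_{\ell_T}(Z_\theta(T))\big\}.
\end{align*}
By \cite[Corollaries 4--6]{MP}, $D_L=D_I+D_T$ is conservative for $L$ and contains the outputs of the adjoint method. We write $\crit_L=\{\theta:0\in\conv D_L(\theta)\}$. This set contains all Clarke critical points of $L$.

\subsection{Critical values of the loss}

\begin{theorem}\label{th:loss}
The pair $(L,D_L)$ is countably smooth, and $L(\crit_L)$ has Hausdorff dimension zero.
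\end{theorem}

\begin{proof}
It suffices to prove the first claim for $\theta$ in a ball. The trajectories $Z_\theta$ are then uniformly bounded on $[0,T]$, so by \eqref{eq:cutoff} we may assume that $\ell$ is Lipschitz and $D_\ell$ is bounded. On $\RR^{p+m+1}$, let $F(z,\theta,c)=(H(z,\theta),0,\ell(z))$, and let $J_F(z,\theta,c)$ consist of the matrices
\[
\begin{pmatrix}J_z&J_\theta&0\\0&0&0\\w^\top&0&0\end{pmatrix},\qquad(J_z,J_\theta)\in J_H(z,\theta),\quad w\in D_\ell(z).
\]
Theorem \ref{th:main} applies to this pair. Moreover, $L$ is the composition of the three maps
\[
\theta\mapsto(\bar z,\theta,0),\qquad\phi(\cdot,T),\qquad(z,\theta,c)\mapsto c+\ell_T(z).
\]
Given measurable selections $J_z,J_\theta,w$, the corresponding solution of \eqref{eq:sens} has a middle block column with entries $Y(t)$, $I$ and $\int_0^tw^\top Y$. So $D_I$ is contained in the product of Jacobians associated with the term $c$, and $D_T$ in the one associated with the term $\ell_T(z)$. Lemma \ref{lem:calculus} shows that both terms, and then their sum, are countably smooth. The second claim is Proposition \ref{prop:sard}.
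\end{proof}

\subsection{Small step method for optimization}
Let $\alpha_j>0$ satisfy $\alpha_j\to0$ and $\sum_j\alpha_j=\infty$, and consider
\begin{equation}\label{eq:algo}
\theta_{j+1}=\theta_j-\alpha_j(d_j+\xi_j),\qquad d_j\in\conv D_L(\theta_j),
\end{equation}
where the series $\sum_j\alpha_j\xi_j$ converges. The method of \cite{MP} corresponds to $\xi_j=0$. The condition also holds almost surely for martingale differences with bounded second moments, if $\sum_j\alpha_j^2<\infty$. With Theorem \ref{th:loss} at hand, the differential inclusion method of \cite{BHS} applies, as it does in \cite{BP} for definable losses.

\begin{corollary}\label{cor:conv}
If the sequence \eqref{eq:algo} is bounded, then $L(\theta_j)$ converges and every accumulation point of $(\theta_j)$ belongs to $\crit_L$.
\end{corollary}

\begin{proof}
Choose a continuous function $\chi>0$, equal to $1$ on a ball containing the sequence, such that $\Phi=-\chi\conv D_L$ is bounded. Along a solution of $\dot\theta\in\Phi(\theta)$, conservativity gives $\frac{d}{dt}L(\theta)=-\|\dot\theta\|^2/\chi(\theta)$ almost everywhere. Thus $L(\theta(t))\le L(\theta(0))$. Equality for some $t>0$ forces $\theta$ to be constant on $[0,t]$, and then $\theta(0)\in\crit_L$. By Theorem \ref{th:loss}, Lemma \ref{lem:bhs} applies with $\Gamma=\crit_L$.
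\end{proof}

The set $\crit_L$ may contain points which are not Clarke critical. Second order patches allow us to exclude them generically, by the change of variables argument of \cite{BiHS,BP2}.

\begin{corollary}\label{cor:clarke}
There is a countable set $\mathcal A\subset(0,\infty)$ with the following property. Suppose that $\xi_j=0$ and $\alpha_j\notin\mathcal A$ for all $j$. Then, for almost every $\theta_0$, we have $D_L(\theta_j)=\{\nabla L(\theta_j)\}$ for all $j$. If moreover the sequence is bounded, all its accumulation points $\bar\theta$ satisfy $0\in\partial^cL(\bar\theta)$.
\end{corollary}

\begin{proof}
Take $C^2$ patches from Theorem \ref{th:loss}. The manifolds of dimension less than $m$ among them have a null union $E_0$. At each $\theta\notin E_0$, some patch $(N,g)$ with $N$ open fits, so $D_L(\theta)=\{\nabla g(\theta)\}$. Then $\partial^cL(\theta)$ is this singleton, and $L$ is differentiable at $\theta$ with $\nabla L(\theta)=\nabla g(\theta)$.

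For each open patch, consider the sets $\{\theta\in N:\det(I-\alpha\nabla^2g(\theta))=0\}$, indexed by $\alpha>0$. Every point lies in at most $m$ of them, so only countably many have positive measure. Let $\mathcal A$ collect the corresponding values of $\alpha$, over all open patches.

For $\alpha\notin\mathcal A$, each map $\mathrm{Id}-\alpha\nabla g$ is a local diffeomorphism outside a null set. Hence $\{\theta\notin E_0:\theta-\alpha\nabla L(\theta)\in E\}$ is null whenever $E$ is null. Iterating, the set of $\theta_0$ for which the sequence first enters $E_0$ at step $j$ is null, for every $j$. This proves the first claim. The second follows from the proof of Corollary \ref{cor:conv}, with $\conv D_L$ replaced by the smaller conservative gradient $\partial^cL$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For locally definable Lipschitz fields, the sensitivity inclusion computes at every point the differential of one of countably many maps of any prescribed finite smoothness. This supplies the Sard condition which was missing from the analysis of the nonsmooth adjoint method, with no assumption on how trajectories meet the singularities of the field.

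We have not shown that the patches can be arranged into a locally finite stratification, nor that the iterates themselves converge. A natural next question is whether the loss \eqref{eq:loss} satisfies a Kurdyka--\L ojasiewicz inequality when the data are semialgebraic.

\appendix
\section{Technical results}\label{sec:app}

The first lemma extracts patches from a system of equations, without any assumption on its rank.

\begin{lemma}[Elimination]\label{lem:elim}
Let $P$ be a $C^k$ manifold, and let $\Psi\colon P\to\RR^l$, $\pi\colon P\to\RR^p$ and $\eta\colon P\to\RR^n$ be $C^k$. There is a countable family of $C^k$ patches with the following property. If $\Psi(z)=0$ and $d\pi(z)$ is injective on $E=\ker d\Psi(z)$, then one of these patches $(N,g)$ satisfies, with $x=\pi(z)$,
\[
x\in N,\qquad T_xN=d\pi(z)E,\qquad g(x)=\eta(z),\qquad dg(x)\,d\pi(z)=d\eta(z)\ \text{ on }E.
\]
\end{lemma}

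\begin{proof}
For $\omega\subset\{1,\dots,l\}$, let $P_\omega$ be the set where the components $\Psi_i$, $i\in\omega$, vanish and have linearly independent differentials. It is a $C^k$ manifold. The open subset of $P_\omega$ on which $\pi|_{P_\omega}$ is an immersion is covered by countably many open sets $O$ on which $\pi$ is an embedding. Take all the patches $(\pi(O),\eta\circ(\pi|_O)^{-1})$.

Given $z$ as in the statement, choose $\omega$ such that $(d\Psi_i(z))_{i\in\omega}$ is a basis of the span of all the $d\Psi_i(z)$. Then $z\in P_\omega$ and $T_zP_\omega=E$. So $z$ lies in one of the sets $O$, and the corresponding patch has the required properties.
\end{proof}

\begin{lemma}[Calculus]\label{lem:calculus}
Let $(f_1,D_1)$ and $(f_2,D_2)$ be countably smooth. Whenever the dimensions match, so are $(f_2\circ f_1,\ D_2(f_1)D_1)$ and $(f_1+f_2,\ D_1+D_2)$. The property is also preserved when the values of $D_1$ are replaced by subsets.
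\end{lemma}

\begin{proof}
For each pair of patches $(N_1,g_1)$ and $(N_2,g_2)$, apply Lemma \ref{lem:elim} with
\[
P=N_1\times N_2,\qquad\Psi(x,y)=g_1(x)-y,\qquad\pi(x,y)=x,\qquad\eta(x,y)=g_2(y).
\]
Suppose that these patches fit at $x$ and at $y=f_1(x)$ respectively. Then $\Psi(x,y)=0$. If $(v,v')\in\ker d\Psi(x,y)$, then $v'=dg_1(x)v$, so $d\pi$ is injective on this kernel. Moreover $dg_2(y)v'=J_2J_1v$ for all $J_1\in D_1(x)$ and $J_2\in D_2(y)$. This proves the composition rule.

For sums, products of patches show that $(x,y)\mapsto(f_1(x),f_2(y))$ is countably smooth with the block diagonal Jacobians. Compose it with the linear maps $x\mapsto(x,x)$ and $(b,b')\mapsto b+b'$. The last claim is immediate.
\end{proof}

Finally, we recall the result of Bena\"im, Hofbauer and Sorin used in Section \ref{sec:opt}.

\begin{lemma}[{\cite[Proposition 1.3, Theorem 3.6, Proposition 3.27]{BHS}}]\label{lem:bhs}
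Let $\Phi\colon\RR^m\rightrightarrows\RR^m$ be bounded, with closed graph and nonempty convex values. Let $\theta_{j+1}\in\theta_j+\alpha_j(\Phi(\theta_j)-\xi_j)$ be a bounded sequence, with $\alpha_j$ and $\xi_j$ as in \eqref{eq:algo}. Let $L\colon\RR^m\to\RR$ be continuous and let $\Gamma\subset\RR^m$. Suppose that every solution of $\dot\theta\in\Phi(\theta)$ satisfies $L(\theta(t))\le L(\theta(0))$ for all $t>0$, with strict inequality if $\theta(0)\notin\Gamma$. If $L(\Gamma)$ has empty interior, then the set of accumulation points of $(\theta_j)$ is contained in $\Gamma$, and $L$ is constant on it.
\end{lemma}

\end{document}
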